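\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Dvec}{\boldsymbol{D}}
\newcommand{\dvec}{\boldsymbol{d}}
\newcommand{\li}{\lambda_i^{\mathrm{I}}}
\newcommand{\lb}{\lambda_i^{\mathrm{B}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\genq}{\mathbf{GEN}}
\newcommand{\cida}{\mathbf{CID}}

\title{A Short Proof of the Arrival Rate Equations for Heterogeneous
``Power-of-$d$'' Dispatching under Asymptotic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ``power-of-$d$'' dispatcher inspects $d$ servers per job and picks one of them.
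Abdul Jaleel, Doroudi, Gardner, and Wickeham studied such dispatchers for servers
of several speeds. Their main theorem gives the arrival rates to idle and to busy
servers of each speed in the many-server limit. It assumes stability and
asymptotic independence, and it covers static symmetric querying combined with
assignment based on the queried speeds and on the speed of the fastest idle
queried server. Its proof follows a tagged server through three lemmas.

We prove the same theorem, under the same assumptions, by counting in two ways
the jobs that join idle servers and the jobs that join busy servers. This
counting principle is familiar from mean-field analysis. Here it yields both rates
from one elementary probability, with no querying rates, no tie-breaking
probabilities, and no lemmas.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A dispatcher in a large service system can rarely afford to inspect every server.
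Under a ``power-of-$d$'' policy it inspects only $d$ of them for each job. When
servers differ in speed, the policy may take speeds into account both in its
\emph{querying rule}, which selects the $d$ servers, and in its \emph{assignment
rule}, which picks one of them. Abdul Jaleel, Doroudi, Gardner, and
Wickeham~\cite{ADGW} built a framework around this distinction. They analyzed the
policies that pair a \textbf{General Class Mix} ($\genq$) querying rule with a
\textbf{Class and Idleness Differentiated} ($\cida$) assignment rule; we recall
these families in Section~\ref{sec:model}.

Their analysis rests on Theorem~1 of~\cite{ADGW}. For a stable system in the
many-server limit, and assuming asymptotic independence, this theorem expresses
the arrival rates to idle and busy servers in terms of the utilizations of the
speed classes. The two equations serve as constraints in the optimization
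problems of that paper. The proof there takes the viewpoint of one tagged server.
It finds how often this server is queried, how likely it is to be chosen when
idle, and how likely it is to be chosen when busy. Each of the three takes a lemma.

In Section~\ref{sec:analysis} we give a proof that computes none of these
quantities. Let $J$ be the class of the fastest idle server in a query, with
faster classes numbered first. A job sent to class $i$ finds its server idle if
$J=i$ and busy if $J>i$. The distribution of $J$ therefore determines the total
flow of jobs into the idle servers and into the busy servers of each class.
Dividing each flow by the mean number of servers that share it gives the theorem.
The same count also turns the mean response time formula of~\cite{ADGW} into one
with $s$ unknowns in place of $2s$, where $s$ is the number of classes
(Section~\ref{sec:response}). As in~\cite{ADGW}, asymptotic independence is a
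hypothesis throughout; we return to it in Section~\ref{sec:conclusion}.

\section{Literature review}
\label{sec:literature}

One line of work on power-of-$d$ policies isolates a single server and treats the
others as an independent environment. Bramson, Lu, and Prabhakar~\cite{BLP}
developed this method for general service times. Gardner, Abdul Jaleel, Wickeham,
and Doroudi~\cite[Section~4.1]{GAWD} used a tagged server to find the idle and
busy arrival rates with two classes and a fixed query mix, and the proof
in~\cite{ADGW} extends their calculation. We know of no other earlier proof of
the general theorem.

A second line of work asks where an arriving job goes. The differential equations
of Vvedenskaya, Dobrushin, and Karpelevich~\cite{VDK} and of
Mitzenmacher~\cite{Mitz} are derived in this way, and our proof takes its idea
from this tradition. In particular, dividing a total flow by the number of
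servers that receive it is not new. Hellemans and Van Houdt~\cite{HVH} do so for
idle servers under policies with memory. Horv\'ath and
M\'esz\'aros~\cite[Section~2.1]{HM} do so for each server type and queue length
in a heterogeneous cluster with finite buffers, and they treat five standard
policies.

The closest precedent is~\cite{GAWD} itself. For two classes and a fixed mix, that
paper follows an arriving job to obtain the utilizations (its Equations (1) and
(2)) and to analyze a policy that uses queue lengths (its Section~4.2). For the
idle and busy arrival rates, however, it turns to a tagged server. Our
contribution is the observation that the tagged-server calculation can be dropped
entirely, for any number of classes and every policy covered by the theorem.

\section{Model and framework}
\label{sec:model}

We use the model and notation of~\cite{ADGW}.

\subsection{Preliminaries}

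There are $k$ servers, divided into classes $\Scal\equiv\{1,\ldots,s\}$. Class $i$
has $q_ik\ge d$ servers, each with its own queue and exponential service at rate
$\mu_i$, where $\mu_1>\cdots>\mu_s$. Jobs arrive in a Poisson stream of rate
$\lambda k$ and are dispatched at once. A server's \emph{status} is either idle or
busy. We consider a stable system in steady state and write $\rho_i$ for the
probability that a class-$i$ server is busy.

All probabilities refer to one arriving job. Because arrivals are Poisson, this
job finds the system in its steady-state distribution. The arrival rate to an
idle server is the number of jobs it receives while idle per unit of time spent
idle, and likewise for a busy server. Thus, for a class-$i$ server $v$, these
rates are
\begin{equation}\label{eq:rates}
\li\equiv\lambda k\,\pr(\text{job joins }v\mid v\text{ idle}),\qquad
\lb\equiv\lambda k\,\pr(\text{job joins }v\mid v\text{ busy}).
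\end{equation}
The rules below treat all servers of a class alike, so $\rho_i$, $\li$, and $\lb$
do not depend on the choice of $v$.

\subsection{Querying rules}

Let $\Dcal$ be the set of vectors $\dvec=(d_1,\ldots,d_s)$ of nonnegative integers
with sum $d$. A rule in $\genq$, that is, a static and symmetric querying rule,
is specified by a probability distribution $p$ on $\Dcal$. The dispatcher draws a
\emph{query mix} $\Dvec$ from $p$ and then queries a uniformly random set of
servers that has $D_i$ members in class $i$ for every $i$. These choices are
independent of the state and history of the system.

\subsection{Assignment rules}

Let $J$ be the smallest index of a class that has an idle queried server, with
$J\equiv s+1$ if all queried servers are busy. Given $J=j$ and $\Dvec=\dvec$, the
dispatcher selects class $i$ with probability $\alpha_i(j,\dvec)$, where
\begin{equation}\label{eq:alpha}
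\alpha_i(j,\dvec)=0\qquad\text{if } i>j \text{ or } d_i=0.
\end{equation}
The job joins a uniformly chosen idle queried server of the selected class if
there is one, and a uniformly chosen busy queried server of that class otherwise.
This description covers every $\cida$ rule retained by the pruning
in~\cite[Section~4.1]{ADGW}, and these are the rules for which the theorem is
stated there.

\subsection{Asymptotic independence}

We need only the part of the independence assumption of~\cite[Section~4.3]{ADGW}
that concerns statuses.

\begin{definition}\label{def:ai}
\emph{Asymptotic independence} holds if, as $k\to\infty$ with all other parameters
fixed, the steady-state statuses of any fixed number of distinct servers converge
jointly in distribution to independent statuses, whose distributions depend only
on the servers' classes.
\end{definition}

Following~\cite{ADGW}, we use the same symbol for a quantity and for its limit as
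$k\to\infty$. Stability is understood as in that paper, where it entails
$\lb<\mu_i$ and $\rho_i<1$ in the limit.

\section{Analysis of $\langle\genq,\cida\rangle$}
\label{sec:analysis}

We first state and prove the theorem (Section~\ref{sec:rates}). We then compare
the proof with the original (Section~\ref{sec:compare}) and apply it to mean
response time (Section~\ref{sec:response}).

\subsection{Arrival rates to idle and busy servers}
\label{sec:rates}

For $1\le j\le s+1$ and $\dvec\in\Dcal$, let
$b_j(\dvec)\equiv\prod_{\ell=1}^{j-1}\rho_\ell^{d_\ell}$. We use the conventions
$0^0\equiv1$ and $\rho_{s+1}^{d_{s+1}}\equiv0$.

\begin{theorem}[{\cite[Theorem~1]{ADGW}}]\label{thm:main}
Consider a stable system operating under the rules of Section~\ref{sec:model}, and
assume asymptotic independence. In the limit $k\to\infty$, for every $i\in\Scal$,
\begin{align}
\li&=\frac{\lambda}{q_i}\sum_{\dvec\in\Dcal}
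 d_i\,b_i(\dvec)\,p(\dvec)\,\alpha_i(i,\dvec)
 \sum_{a=1}^{d_i}\binom{d_i-1}{a-1}\frac{(1-\rho_i)^{a-1}\rho_i^{d_i-a}}{a},
 \label{eq:idle}\\
\lb&=\frac{\lambda}{q_i\rho_i}\sum_{\dvec\in\Dcal}p(\dvec)
 \sum_{j=i+1}^{s+1}b_j(\dvec)\bigl(1-\rho_j^{d_j}\bigr)\alpha_i(j,\dvec).
 \label{eq:busy}
\end{align}
As written, Equation~\eqref{eq:busy} presupposes $\rho_i>0$; for $\rho_i=0$ see
Remark~\ref{rem:boundary}.
\end{theorem}

\begin{proof}
Let $f_{ij}$ be the probability that $J=j$ and the job is sent to class $i$.
By~\eqref{eq:alpha}, a job sent to class $i$ has $J\ge i$. It joins an idle server
if $J=i$ and a busy server if $J>i$. On the other hand, by~\eqref{eq:rates}, each
of the $q_ik$ servers of class $i$ is idle and receives the job with probability
$(1-\rho_i)\li/(\lambda k)$, and is busy and receives the job with probability
$\rho_i\lb/(\lambda k)$. Summing over these servers gives, for every $k$,
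\begin{equation}\label{eq:count}
q_i(1-\rho_i)\li=\lambda f_{ii},\qquad
q_i\rho_i\lb=\lambda\sum_{j=i+1}^{s+1}f_{ij}.
\end{equation}

The event $J=j$ says that all queried servers in classes $1,\ldots,j-1$ are busy
and, if $j\le s$, that some queried server in class $j$ is idle. The query is
independent of the statuses, so asymptotic independence gives, in the limit,
\begin{equation}\label{eq:f}
f_{ij}=\sum_{\dvec\in\Dcal}p(\dvec)\,
 b_j(\dvec)\bigl(1-\rho_j^{d_j}\bigr)\,\alpha_i(j,\dvec).
\end{equation}
Substituting~\eqref{eq:f} into~\eqref{eq:count} and dividing, we
obtain~\eqref{eq:busy} and
\begin{equation}\label{eq:idle-short}
\li=\frac{\lambda}{q_i}\sum_{\dvec\in\Dcal}
 b_i(\dvec)\,p(\dvec)\,\alpha_i(i,\dvec)\,\frac{1-\rho_i^{d_i}}{1-\rho_i}.
\end{equation}
This is~\eqref{eq:idle}, because
$1-\rho_i^{d_i}=\sum_{a=1}^{d_i}\binom{d_i}{a}(1-\rho_i)^a\rho_i^{d_i-a}$ by the
binomial theorem and $\binom{d_i}{a}=\frac{d_i}{a}\binom{d_i-1}{a-1}$.
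\end{proof}

\begin{remark}\label{rem:boundary}
If $\rho_i=0$, then~\eqref{eq:busy} reads $0/0$, as it does in~\cite{ADGW}. A rate
can still be attached to a status of probability zero: in~\eqref{eq:rates}, fix
the status of $v$ and let every other server be busy independently, with
probability $\rho_\ell$ in class $\ell$. Both rates are then polynomials in
$(\rho_1,\ldots,\rho_s)$. So are the right-hand sides of~\eqref{eq:idle}
and~\eqref{eq:busy}, since $\rho_i$ divides $b_j(\dvec)$ whenever $j>i$ and
$\alpha_i(j,\dvec)\ne0$. The proof above applies to independent statuses with any
$(\rho_1,\ldots,\rho_s)\in(0,1)^s$. By continuity, both equations hold on all of
$[0,1]^s$ once the factor $\rho_i$ is cancelled.
\end{remark}

\subsection{Comparison with the tagged-server proof}
\label{sec:compare}

Table~\ref{tbl:compare} lists what the three lemmas of~\cite{ADGW} compute and why
each computation is unnecessary above. The original proof determines two
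conditional distributions for the query, one for each status of the tagged
server. The present proof determines only the distribution of $J$ under each mix.
Its final sentence serves only to recover the published form of $\li$; for
calculations, the shorter Equation~\eqref{eq:idle-short} can be used directly.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{0.40\textwidth}p{0.40\textwidth}@{}}
\toprule
 & Computed in~\cite{ADGW} & Why it is not needed here\\
\midrule
Lemma 1 & The rate at which the tagged server is queried under each mix.
 & Each job is counted once, at the server it joins.\\[3pt]
Lemma 2 & The distribution of the number of idle competitors of an idle tagged
 server, and its chance of winning the tie.
 & The flow into a class's idle servers is the same whichever of them wins.\\[3pt]
Lemma 3 & The distribution of $J$ given a busy tagged server, and that server's
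 chance of being picked.
 & The busy flow consists of the terms $j>i$ of the formula whose term $j=i$ is
 the idle flow.\\
\bottomrule
\end{tabular}
\caption{The steps of the original proof.}
\label{tbl:compare}
\end{table}

The proof also shows where each hypothesis is used. Equation~\eqref{eq:count} is
exact for every finite system in steady state, and independence enters only
in~\eqref{eq:f}. Neither step involves the service times.

\subsection{Mean response time analysis}
\label{sec:response}

Theorem~\ref{thm:main} is used in~\cite{ADGW} together with Proposition~3 of that
paper, which played no part above. For a stable system whose queue lengths are
asymptotically independent, that proposition gives the limiting utilizations and
mean response time as
\begin{equation}\label{eq:prop3}
\rho_i=\frac{\li}{\mu_i-\lb+\li},\qquad
\ep[T]=\frac1\lambda\sum_{i=1}^s q_i\,\frac{(1-\rho_i)\li+\rho_i\lb}{\mu_i-\lb}.
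\end{equation}
One then solves $2s$ equations for the rates $\li$ and $\lb$.
Equation~\eqref{eq:count} lets us eliminate these rates.

\begin{corollary}\label{cor:ET}
Assume stability and asymptotic independence of the queue lengths, so
that~\eqref{eq:prop3} holds. Let $f_{ij}$ be the polynomial in
$\rho_1,\ldots,\rho_s$ given by~\eqref{eq:f}, and let
$F_i\equiv\sum_{j=i}^{s+1}f_{ij}$. Then, in the limit $k\to\infty$,
\[
q_i\mu_i\rho_i=\lambda F_i\quad(\forall i\in\Scal),
\qquad
\ep[T]=\sum_{i\colon\rho_i>0}\frac{F_i^2}{\mu_i f_{ii}}.
\]
\end{corollary}

For two classes and a fixed mix, the equations for the $\rho_i$ are Equations (1)
and (2) of~\cite{GAWD}.

\begin{proof}
The first formula in~\eqref{eq:prop3} says that
$\rho_i(\mu_i-\lb)=(1-\rho_i)\li$. Hence $q_i\rho_i(\mu_i-\lb)=\lambda f_{ii}$ by
the first identity in~\eqref{eq:count}, and adding the second identity gives
$q_i\mu_i\rho_i=\lambda F_i$. Again by~\eqref{eq:count}, class $i$ contributes
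$F_i/(\mu_i-\lb)$ to $\ep[T]$. If $\rho_i=0$, then $F_i=0$ and this contribution
vanishes. If $\rho_i>0$, then $f_{ii}>0$ by stability, and
$1/(\mu_i-\lb)=q_i\rho_i/(\lambda f_{ii})=F_i/(\mu_if_{ii})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The two arrival rate equations of~\cite{ADGW} are the two parts of a single count:
the jobs sent to class $i$, split according to whether $J=i$ or $J>i$. The count
is exact in a finite system, and asymptotic independence is needed only to
evaluate the distribution of $J$.

We have not proved asymptotic independence, which~\cite{ADGW} assumes and lists as
an open problem. Equation~\eqref{eq:count} shows what would suffice for the
arrival rates of classes with limiting utilization in $(0,1)$: that the
utilizations converge and that $\pr(J\ge j\mid\Dvec=\dvec)\to b_j(\dvec)$ for
each $j$ and each mix in use.

\end{document}
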